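# A necessary and sufficient condition for exact recovery by ℓ₁ minimization with random sign matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dossal proved that a vector is the unique solution of its ℓ₁ minimization problem if and only if it lies in the closure of the set defined by Fuchs' criterion. His theorem assumes a general position condition (UC), which every underdetermined matrix with entries ±1 violates.

We show that for random $n\times p$ sign matrices the characterization holds without (UC). With high probability it holds simultaneously for all vectors with at most $n-(\log p)^{60}$ non-zero entries, whereas no identifiable vector has more than $n$. We also prove that for an arbitrary fixed signal, sparse or not, the ℓ₁ minimizer is unique and lies in Dossal's set with high probability. This answers a question of Candès and Tao for the binary ensemble, in a range that includes all polynomial and quasi-polynomial $p\ge 2n$.

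**Keywords:** ℓ₁ minimization, identifiable vectors, random sign matrices, random polytopes, Littlewood–Offord theory.

## 1 Introduction

### 1.1 Sparse recovery

Let $A$ be an $n\times p$ matrix with columns $a_1,\dots,a_p$, and consider

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=y.\qquad \mathrm P_1(y)$$

**Definition 1.** A vector $x_0$ is *identifiable* if $\mathrm P_1(Ax_0)$ has $x_0$ as its only solution.

**Definition 2.** Let $x_0$ have support $J$, and let $\bar x_0$ be its restriction to $J$. We write $x_0\in\mathcal F$ if $A_J$ has independent columns and $d_0=A_J(A_J^tA_J)^{-1}\operatorname{sign}(\bar x_0)$ satisfies $|\langle d_0,a_j\rangle|<1$ for all $j\notin J$. The closure of $\mathcal F$ is denoted by $\mathcal K$.

**Notations.** We use signed indices $j\in\{\pm1,\dots,\pm p\}$, with $a_{-j}=-a_j$. A *signed set* is a set of such indices that contains no pair $\{j,-j\}$. The signed support of $x$ is $I(x)=\{\operatorname{sign}(x(j))\,j: x(j)\neq0\}$, and $|x(j)|$ means $|x(|j|)|$. The rank of a set of indices is the rank of its columns. We write $S-j$ for $S\setminus\{j\}$ and $\pm S$ for $S\cup(-S)$.

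The vector $\xi$ is uniform on $\{-1,1\}^n$, and probabilities involving $\xi$ are taken over $\xi$ alone. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.2 State of affairs

Fuchs [7] introduced $\mathcal F$ as a sufficient condition for recovery. Dossal [3, Proposition 1] showed that, for any matrix, every vector of $\mathcal K$ is identifiable. His main theorem gives the converse under the following condition.

> **(UC)** $|\langle a_j,A_J(A_J^tA_J)^{-1}s\rangle|\ne1$ whenever $A_J$ has independent columns, $j\notin J$ and $s\in\{-1,1\}^J$.

Under (UC) he also shows that every feasible problem $\mathrm P_1(y)$ has a unique solution, which belongs to $\mathcal K$.

Condition (UC) holds almost surely when the entries have a joint density. It fails for *every* sign matrix with $p>n$: take for $J$ a maximal independent set of columns and for $s$ the first row of $A_J$.

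Nor can the hypothesis simply be deleted. Let $a_1=(1,1,1)$, $a_2=(1,-1,-1)$ and $a_3=a_4=(1,1,-1)$. The kernel is spanned by $(0,0,1,-1)$, so $x_0=(1,1,0,0)$ is identifiable. But $\langle d_0,a_3\rangle=1$, and no vector of $\mathcal F$ uses a repeated column. Hence $x_0\notin\mathcal K$.

Candès and Tao met the same obstacle. They observed that the ℓ₁ minimizer is almost surely unique for Gaussian matrices, and asked whether it is unique with high probability for the binary and Fourier ensembles [1, Section 3.3].

### 1.3 Contributions

From now on the entries of $A$ are independent and uniform on $\{-1,1\}$. There are absolute constants $c>0$ and $n_0$ such that the following theorems hold for $n\ge n_0$.

**Theorem 1.** *Let $2n\le p\le\exp(n^c)$. With probability at least $1-\exp(-cn/\log p)$, the equivalence*

$$x_0\text{ is identifiable}\iff x_0\in\mathcal K$$

*holds simultaneously for all $x_0\in\mathbb R^p$ such that $\|x_0\|_0\le n-(\log p)^{60}$ or $\|x_0\|_0\ge n$.*

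For a fixed signal, no support size has to be excluded.

**Theorem 2.** *Let $2n\le p\le\exp(\exp(c\sqrt{\log n}))$ and let $x_0\in\mathbb R^p$ be arbitrary. With probability at least $1-\exp(-c\sqrt n)$, the problem $\mathrm P_1(Ax_0)$ has exactly one solution, and this solution belongs to $\mathcal K$. On this event, $x_0$ is identifiable if and only if $x_0\in\mathcal K$.*

Uniqueness in Theorem 2 cannot hold for all $x_0$ at once. The first row of $A$, taken as $x_0$, is always a minimizer and is never the only one.

We do not settle the uniform statement in the window $n-(\log p)^{60}<\|x_0\|_0<n$, and we do not treat the Fourier ensemble. The exponent 60 has not been optimized.

### 1.4 Relation to prior work

For an arbitrary matrix, identifiability is equivalent to injectivity on the support together with the existence of some strict dual certificate [17]. See [5] for general convex regularizers. These criteria do not say that the certificate is the Fuchs vector of an extension of $x_0$, and the example above shows that it need not be.

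Uniqueness for all $y$ follows from general position [14], and Schneider and Tardivel [12] found the exact condition for it. As they point out, their condition also fails for all sign matrices with $p>n$. Theorems 1 and 2 thus concern matrices outside the scope of [3, 12, 14]. Restricted isometry arguments give uniqueness when a sparse signal is recovered exactly, whereas Theorem 2 applies equally when recovery fails.

A square random sign matrix is singular with exponentially small probability [9, 15], and Hu, Song and Wu [8] recently obtained the asymptotics $(2+o(1))n^22^{-n}$. Even this is far too large for a union bound over the signed sets of $n+1$ columns.

We borrow several methods from that subject:

- Sorting vectors by their scale of arithmetic structure, and tensorizing small ball bounds, come from Rudelson and Vershynin [10].
- Bounding the proportion of structured vectors follows Tikhomirov [15].
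- Using the least structured block of coordinates is an idea of Vershynin [16], and modular counting is in the spirit of [6].
- The Riesz product in Appendix B is the one from the proof of Rudin's inequality [13].

The additional ingredients are a small ball bound relative to a tail probability, the search for a simplicial facet in Section 3.2, and the resampling argument in Section 3.3.

## 2 Geometric insight

We use the polytope picture of Donoho [2]. Suppose that $A$ has rank $n$ and that the points $\pm a_j$ are distinct. Put

$$P=\operatorname{conv}\{\pm a_j\},\qquad Q=\{u:\|A^tu\|_\infty\le1\},\qquad T(u)=\{j:\langle u,a_j\rangle=1\}.$$

Each $\pm a_j$ is a vertex of the cube, hence of $P$. We identify a face of $P$ with the indices of its vertices. The proper faces are the sets $T(u)$ with $u\in Q$, and the facets correspond to the vertices of $Q$. A proper face is a simplex exactly when its columns are linearly independent.

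By linear programming duality, the value of $\mathrm P_1(y)$ is $\max_{u\in Q}\langle u,y\rangle$. Moreover $I(x)\subset T(u)$ for every solution $x$ and every maximizer $u$. A vertex $u$ of $Q$ is *simple* if $|T(u)|=n$.

**Lemma 1.** *(a) If $u$ is a simple vertex and $I(x)\subset T(u)$, then $x\in\mathcal K$. Consequently, if a simple vertex maximizes $\langle u,y\rangle$ over $Q$, then $\mathrm P_1(y)$ has a unique solution, which lies in $\mathcal K$.*

*(b) If $x_0\neq0$ is identifiable, then $I(x_0)$ is a face of $P$ and a simplex.*

*Proof.* (a) The vector $x$ is a limit of vectors with signed support $T(u)$. For these vectors $d_0=u$, so they belong to $\mathcal F$. The second assertion follows because vectors of $\mathcal K$ are identifiable.

(b) Let $\Phi$ be the smallest face containing the boundary point $Ax_0/\|x_0\|_1$. Every representation of this point as a convex combination of the vertices of $\Phi$ gives a solution, and some representation has only positive weights. Uniqueness forces $I(x_0)=\Phi$ and the affine independence of $\Phi$. ∎

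Condition (UC) makes every vertex of $Q$ simple, so Lemma 1 explains Dossal's theorem. For a sign matrix, the $2n$ points $\pm e_i$ are vertices of $Q$ with $|T(\pm e_i)|=p$. We call these vertices, and the corresponding facets, *trivial*. We shall show that the other vertices are close enough to being simple.

## 3 A sufficient and necessary condition for sign matrices

### 3.1 Strategy of proof

Set

$$\ell=\log p,\quad h=\lfloor n/\ell^3\rfloor,\quad L=\lceil\ell^2\rceil,\quad d=\lceil\ell^{52}\rceil,\quad \kappa=\frac{200\log\ell}{\log n}.$$

Under the hypotheses of either theorem we may assume that $n$, and hence $\ell$, is large, that $\ell^{100}\le n^{0.01}$, and that $\kappa\le1/10$.

For $u\in\mathbb R^n$, let $H(u)$ be the set of its $h$ largest coordinates in modulus, with ties broken by a fixed rule. Let $\sigma(u)$ be the smallest of these $h$ moduli. Call $u$ *regular* if

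$$\sigma(u)>0\quad\text{and}\quad \mathbb P(\langle u,\xi\rangle>1)\le 6n\ell/p.$$

Define the set of nearly active indices

$$N(u,\delta)=\{j:\langle u,a_j\rangle\ge1-\delta\sqrt n\,\sigma(u)\}.$$

**Proposition 1.** *There is an absolute constant $c_1>0$ such that, with probability at least $1-\exp(-cn/\ell)$, the following properties hold.*

- **(G1)** *$A$ has rank $n$, and $\|A_S\|\le\ell\sqrt n$ for every signed set with $|S|\le2n$. Every non-zero vector in the kernel of $A$ modulo 3 has at least $n/\ell^2$ non-zero entries.*
- **(G2)** *Every non-trivial vertex $u$ of $Q$ is regular.*
- **(G3)** *Every such $u$ satisfies $\mathbb P(\langle u,\xi\rangle=1)\le e^{-c_1n}$.*
- **(G4)** *Every such $u$ satisfies $|N(u,\ell^{-19})|\le4n$ and $|N(u,n^{-0.1})|\le(1+\kappa)n$.*
- **(G5)** *For every such $u$, if $\Gamma\subset T(u)$, $|\Gamma|\le n+1$, $z\ne0$ and $A_\Gamma z=0$, then $|\Gamma|>n+1-d$, and $z$ takes each real value fewer than $d$ times.*
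- **(G6)** *For every signed set $G$ of size $n-1$ there is a set $E$ of at most $6L$ signed indices with the following property. If $u$ is a non-trivial vertex, and $\Gamma\subset T(u)$ has size $n+1$, rank $n$ and $|\Gamma\setminus G|\le3$, then the linear dependency on $\Gamma$ is supported in $\pm G\cup E$.*

The proof occupies the appendices. By (G1) the points $\pm a_j$ are distinct, so Section 2 applies.

Let $B\subset T(u)$ be a basis and let $G$ be $B$ minus one element. Applying (G6) to the sets $B\cup\{j\}$ gives

$$|T(u)|\le n+6L\quad\text{for every non-trivial vertex }u.\tag{1}$$

We also need a count. Call a signed set $S$ *admissible* if $n/2\le|S|\le n$, if $\|A_S\|\le\ell\sqrt n$, and if some regular $u$ satisfies $\langle u,a_j\rangle=1$ for all $j\in S$. This property depends only on the columns in $S$.

**Lemma 2.** *The expected number of admissible sets is at most $\ell^{23n}$.*

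This is proved in Appendix A. It replaces the factor $(p/n)^n$ in union bounds by a power of $(\log p)^n$.

For Theorem 1, we show that a face contained in no simplicial facet would produce many dependencies. By (G6) these involve few additional columns, and (G5) makes that impossible. For Theorem 2, we show that resampling a suitable column leaves too few candidates for the optimal vertex to overcome (G3).

### 3.2 Proof of Theorem 1

Assume (G1)–(G6). Only necessity needs proof, and clearly $0\in\mathcal K$. Let $x_0\ne0$ be identifiable and put $I=I(x_0)$. By Lemma 1(b), $I$ is a simplicial face. If $|I|\ge n$, it is a facet and Lemma 1(a) applies. Assume therefore that $|I|\le n-\ell^{60}$.

**Case 1: every facet containing $I$ is trivial.** The dual face $\{u\in Q:I\subset T(u)\}$ is then the convex hull of orthonormal vectors of the form $\pm e_i$. It has dimension $n-|I|$, so its affine hull is $\{u:\langle u,a_j\rangle=1\text{ for }j\in I\}$.

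The point of least norm in this affine space is $d_0$. By orthonormality, it is also the barycenter of the dual face. Thus $d_0$ lies in the relative interior of that face, $T(d_0)=I$, and $x_0\in\mathcal F$.

**Case 2: some non-trivial facet contains $I$.** Choose a chain of faces

$$I=\Phi_{|I|}\subset\dots\subset\Phi_n\subset\Phi_{n+1}=P,\qquad\dim\Phi_r=r-1,$$

with $\Phi_n$ non-trivial. We claim that, for $n-d\le r\le n$, *the polytope $\Phi_{r+1}$ has a facet that is a simplex and contains $I$*. The case $r=n$ and Lemma 1(a) prove the theorem.

For $r=n-d$, the face $\Phi_r$ is itself a simplex. Otherwise it would contain a dependent set of size $n+1-d$, contrary to (G5).

Let $r>n-d$, and let $G\supset I$ be a simplicial facet of $\Phi_r$, so that $|G|=r-1$. Suppose that no facet of $\Phi_{r+1}$ containing $I$ is a simplex. For each $g\in G\setminus I$, the set $G-g$ is a face of $\Phi_{r+1}$, hence an intersection of its facets. Choose a facet $F_g$ of $\Phi_{r+1}$ that contains $G-g$ but not $g$, and write $F_g=T(u_g)$ with $u_g\in Q$.

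If $r<n$, every $F_g$ lies in the non-trivial facet $\Phi_n$. If $r=n$, discard those $g$ for which $u_g$ is trivial, and let $b$ be their number. For such $g$, the product $\langle u_g,a_j\rangle$ equals $1$ on $G-g$ and $-1$ at $g$. These vectors $u_g$ are therefore neither equal nor opposite, so they are orthonormal. Applying $A_G^t$ to their sum gives $(b-2)\sqrt{n-1}\le\ell\sqrt{nb}$. Hence $b\le2\ell^2$.

Each remaining $F_g$ has rank $r$ and at least $r+1$ elements. Add three of its elements to $G-g$ to obtain a set $\Gamma_g$ of size $r+1$ and rank $r$. Let $z^g$ be a non-zero dependency on $\Gamma_g$, and put

$$J_g=\operatorname{supp}(z^g)\setminus\pm G.$$

All the sets $J_g$ lie in one set of at most $6L+2$ indices. For $r=n$ this is (G6). For $r<n$ it follows from (1): the size of $\Phi_{r+1}$ exceeds its rank $r+1$ by at most $6L$, so $|\Phi_{r+1}\setminus G|\le6L+2$. Since $|J_g|\le3$, there are at most $(7L)^3$ different sets $J_g$.

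Fix one of them, $J$, and let $W=\{g:J_g=J\}$. For $g_0\in W$, the only element of $-G$ that can belong to $F_{g_0}$ is $-g_0$. Using $a_{-g_0}=-a_{g_0}$, rewrite $z^{g_0}$ as a dependency $\zeta$ on $G\cup J$. For each $g\in W$, take the inner product of $\sum_j\zeta(j)a_j=0$ with $u_g$. This gives

$$\sum_j\zeta(j)=\bigl(1-\langle u_g,a_g\rangle\bigr)\zeta(g),\tag{2}$$

where the factor in parentheses is non-zero.

Suppose that $g_0\in W$ can be chosen with $\langle u_{g_0},a_{g_0}\rangle\ne-1$. Then $\zeta(g_0)=0$, and (2) shows that $\zeta$ vanishes on $W$. If there is no such $g_0$, the factor in (2) is always 2, and $\zeta$ is constant on $W$.

In both cases $z^{g_0}$ is constant on $W-g_0$, so $|W|\le d$ by (G5). It follows that

$$\ell^{60}-d\le|G\setminus I|\le2\ell^2+(7L)^3d,$$

which is false for large $\ell$. This proves the claim. ∎

### 3.3 Proof of Theorem 2

By Lemma 1(a), it suffices to show that with the stated probability a simple vertex maximizes $\langle u,Ax_0\rangle$ over $Q$.

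Call $x_0$ *generic* if it has no zero entry and if, for every sign matrix $A$ of rank $n$, the vector $Ax_0$ lies in no proper subspace spanned by columns of $A$. Generic vectors are dense. There are finitely many sign matrices, so for $x_0'$ close enough to $x_0$, every vertex optimal for $Ax_0'$ is also optimal for $Ax_0$. We may therefore assume that $x_0$ is generic. Every solution of $Ax=Ax_0$ then has at least $n$ non-zero entries.

**Lemma 3.** *With probability at least $1-e^{-c\sqrt n}$, the value of $\mathrm P_1(Ax_0)$ exceeds $\|Ax_0\|_\infty$. In that case no trivial vertex is optimal.*

The proof is in Appendix D.

For a solution $x$, let $S(x)\subset I(x)$ index its $\lfloor(1-2\kappa)n\rfloor$ largest entries in modulus. Let $\mu(x)>0$ be the smallest of these moduli.

**Step 1: choosing a column.** Put $k=\lceil n^{0.9}\rceil$. Suppose that (G1)–(G6) hold, that $u$ is a non-trivial optimal vertex, and that $x$ is a solution. We claim that, outside an event of probability $e^{-n}$, fewer than $k$ columns outside $\pm S(x)$ satisfy $|x_0(j)|>n^{1/4}\mu(x)$.

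Otherwise let $E$ consist of $k$ such columns, and put $\nu=\min_{j\in E}|x_0(j)|$. The set $S=S(x)$ is admissible. By (G1) and (1),

$$\operatorname{dist}(Ax_0,\operatorname{Im}A_S)\le\ell\sqrt n\cdot\sqrt{2n}\,\mu(x)\le2\ell n^{3/4}\nu.\tag{3}$$

We use two known inequalities.

- **Erdős [4].** If at least $k$ coefficients $v_i$ have modulus at least 1, then $\mathbb P(|\sum v_i\xi_i-y|\le r)\le Cr/\sqrt k$ for all $y$ and all $r\ge1$.
- **Rudelson–Vershynin [11, Corollary 1.4].** Let $X$ have independent coordinates, with $\sup_y\mathbb P(|X_i-y|\le t)\le\alpha$ for each $i$. Then $\mathbb P(\|\Pi X\|_2\le t\sqrt m)\le(C\alpha)^m$ for every orthogonal projection $\Pi$ of rank $m$.

Fix $S$ and $E$, and condition on the columns outside $E$. The coordinates of $Ax_0$ are independent, and Erdős' inequality allows $t=n^{0.3}\nu$ and $\alpha=Cn^{-0.15}$. The space $\operatorname{Im}A_S$ has codimension $m\ge2\kappa n$, and $t\sqrt m\ge2\ell n^{3/4}\nu$. So (3) has conditional probability at most $n^{-0.2\kappa n}=\ell^{-40n}$. By Lemma 2 the total probability is at most $\ell^{23n}p^k\ell^{-40n}\le e^{-n}$, which proves the claim.

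Suppose now that $u$ is not simple. By (G5), $T(u)$ carries a dependency with more than $n-d$ non-zero entries. More than $k$ of them lie outside $S(x)$. By the claim, some column $i$ therefore satisfies

$$|\langle u,a_i\rangle|=1,\qquad T(u)\setminus\{\pm i\}\text{ has rank }n,\qquad|x(i)-x_0(i)|\le2n^{1/4}\mu(x).\tag{4}$$

Fix $i$ and all the other columns. Let $\Omega$ be the set of values $a$ of $a_i$ for which (G1)–(G6) hold and (4) holds for some non-trivial optimal vertex $u_a$ and some solution $x_a$. We shall prove that

$$\#\{u_a:a\in\Omega\}\le e^{c_1n/2}.\tag{5}$$

Since $|\langle u_a,a\rangle|=1$, property (G3) then gives $\mathbb P(a_i\in\Omega)\le2e^{-c_1n/2}$. Summing over $i$ and adding the previous exceptional probabilities proves the theorem.

**Step 2: most active columns lie in a fixed set.** Divide $\Omega$ into at most $(2n)^h$ classes, according to $H=H(u_a)$ and the restriction of $a$ to $H$. In one class, choose $a$ for which $\|x_a\|_1$ is largest. Put $u=u_a$, and let $A$ be the matrix with $a_i=a$.

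Let $a'$ be in the same class and put $x'=x_{a'}$. Then $A(x'-x_0)=(x'(i)-x_0(i))(a-a')$. Since $a$ and $a'$ agree on $H$, we have $|\langle u,a-a'\rangle|\le2n\sigma(u)$. Consequently

$$\begin{aligned}\sum_{j\in I(x')}|x'(j)|\,(1-\langle u,a_j\rangle)&=\|x'\|_1-\|x_a\|_1-(x'(i)-x_0(i))\langle u,a-a'\rangle\\&\le4n^{5/4}\mu(x')\sigma(u).\end{aligned}$$

All terms on the left are non-negative. Each $j\in S(x')\setminus N(u,n^{-0.1})$ contributes at least $n^{0.4}\mu(x')\sigma(u)$, so there are at most $4n^{0.85}$ such indices.

Put $m_1=\lceil3\kappa n\rceil$. We have shown that $T(u_{a'})$ contains a set $S_1\subset N(u,n^{-0.1})\setminus\{\pm i\}$ of size $n-m_1$. By (G4) and the inequality $1/\kappa\le\ell$, there are at most $\ell^{C\kappa n}$ possibilities for $S_1$. By (G5), the columns of $S_1$ are independent.

**Step 3: counting the vertices.** Fix the class and $S_1$. For each corresponding vertex $v=u_{a'}$, use (4) to choose a basis $B$ with $S_1\subset B\subset T(v)\setminus\{\pm i\}$. This basis determines $v$.

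We use the following classical fact, obtained by taking a basis of maximal volume in the span.

> **(V)** A finite family of at least $m$ vectors in $\mathbb R^m$ contains $m$ members of which every member is a linear combination with coefficients in $[-1,1]$.

Write $v=v_H+v_{H^c}$ and put $\delta=\ell^{-22}$. Record the following data.

1. The power of two $\bar\sigma$ with $\bar\sigma\le\sigma(v)<2\bar\sigma$. Cramer's rule gives $n^{-n}\le\sigma(v)\le n^n$, so there are at most $n^2$ choices.
2. The cell containing $v_{H^c}$, in a partition into cells of diameter at most $\delta\bar\sigma\sqrt n$. This vector has norm at most $2\bar\sigma\sqrt n$ and lies in a fixed affine space of dimension at most $m_1$. So $(C/\delta)^{m_1}$ cells suffice.
3. A set $S_0\subset B$ of size $h$, given by (V) for the restrictions to $H$ of the columns in $B$. There are at most $(2p)^h$ choices.
4. The numbers $\langle v_H,a_j\rangle$ for $j\in S_0$, to precision $\delta\bar\sigma/n$. They lie within $2\bar\sigma n$ of 1, so there are at most $(5n^2/\delta)^h$ choices.

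Suppose that $v$ and $v'$ have the same data, and let $B'$ be the basis of $v'$. Items 3 and 4 give $|\langle v_H-v'_H,a_j\rangle|\le\delta\bar\sigma$ for $j\in B'$. With item 2 and (G1), this yields

$$\|A_{B'}^t(v-v')\|_2\le2\ell\delta n\bar\sigma.$$

Hence at most $4n/\ell^4\le h$ elements of $B'$ lie outside $N(v,\ell^{-19})$. By (G4), once $v$ is fixed there are at most $(2p+1)^h\sum_{m\le m_1}\binom{4n}{m}$ possibilities for $B'\setminus S_1$.

Multiplying all the counts gives

$$\#\{u_a:a\in\Omega\}\le\exp\bigl(C\kappa n\log\ell+Cn/\ell^2\bigr).$$

The hypothesis on $p$ gives $\kappa\log\ell\le200c^2$, where $c$ is the constant in the theorem. So (5) holds when $c$ is small enough. ∎

## Appendix A – Small ball estimates and proof of Lemma 2

For a regular $u$, put

$$X_u(a)=\frac{\langle u,a\rangle-1}{\sigma(u)},\qquad w=w(u)=\Bigl(\frac{u_i}{\sigma(u)}\Bigr)_{i\notin H(u)},\qquad f_w(\theta)=\prod_i|\cos(2\pi\theta w_i)|.$$

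Thus $w\in[-1,1]^{n-h}$. Let $R=\lceil\log_2p\rceil+1$.

**Lemma 4.** *Let $u$ be regular, let $D\ge1$, and suppose that $\int_1^Df_w\le1/p$. Then*

$$\mathbb P(|X_u(\xi)|\le r)\le\ell^7r\sqrt n/p\qquad\text{for }1/D\le r\le r_0:=\sqrt n/\ell^3.$$

*Proof.* Write $X=X_u(\xi)$ and $q=6n\ell/p$.

First let $r\ge1$. Split $H(u)$ into $R$ nearly equal blocks, and let $Y_1,\dots,Y_R$ be their contributions to $X$. By Erdős' inequality, $Y_m$ lies in a given interval of length $2r$ with probability at most $\alpha=Cr\ell^2/\sqrt n\le1/2$. By symmetry, $\mathbb P(Y_m>r)\ge1/4$. Since $\mathbb P(X>0)\le q$, independence gives $\mathbb P(X-Y_m\ge-r)\le4q$.

If $|X|\le r$ and $Y_m\le0$, then $X-Y_m\ge-r$. Conditioning on $X-Y_m$ shows that this event has probability at most $4q\alpha$. The event that $|X|\le r$ and all $Y_m$ are positive has probability at most $2^{1-R}\alpha$. Hence

$$\mathbb P(|X|\le r)\le(4Rq+1/p)\alpha\le C\ell^4r\sqrt n/p.\tag{6}$$

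Now let $1/D\le r<1$. Put $k=\lceil\ell\rceil$ and

$$\gamma(x)=\Bigl(\frac{\sin(\pi x/k)}{\pi x/k}\Bigr)^{2k},\qquad\psi(x)=\gamma(x)\frac{\sin4\pi x}{\pi x}.$$

We use the Fourier kernel $e^{-2\pi i\theta x}$. Then $\hat\gamma$ is a probability density on $[-1,1]$. So $\hat\psi=\hat\gamma*\mathbf 1_{[-2,2]}$ takes values in $[0,1]$ and equals 1 on $[-1,1]$. Moreover $\gamma\ge1/2$ on $[-1,1]$, $1\le\int\gamma\le k$, $\gamma(x)\le(k/\pi|x|)^{2k}$, and $|\psi|\le4\gamma\le4$.

Let $Z$ be independent of $X$, with density proportional to $\gamma$. The density $g$ of $X+rZ$ satisfies $g(0)\ge\mathbb P(|X|\le r)/(2rk)$. Its transform is supported in $[-D,D]$ and is bounded in modulus by $f_w$. Splitting $g(0)=\int\hat g\hat\psi+\int\hat g(1-\hat\psi)$ gives

$$g(0)\le\mathbb E\psi(X+rZ)+\frac2p\le4\,\mathbb P(|X|\le2k)+4\,\mathbb P(|Z|>k)+4\pi^{-2k}+\frac2p.$$

The last three terms are $O(1/p)$, and (6) bounds the first by $C\ell^5\sqrt n/p$. ∎

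**Lemma 5.** *Let $0<\delta\le\ell^{-9}$ and $n/2\le m\le2n$. Let $U$ be a fixed set of regular vectors. Suppose that the vectors $w(u)$, $u\in U$, are covered by $M$ cubes of side $\delta$, and that they satisfy $\int_1^Df_w\le1/p$ for $D=\max(1,1/(\delta\sqrt n))$. Then the expected number of signed sets $S$ of size $m$ such that*

$$\|A_S\|\le\ell\sqrt n\quad\text{and}\quad\max_{j\in S}|X_u(a_j)|\le\delta\sqrt n\ \text{ for some }u\in U$$

*is at most $\ell^{17n}M\delta^{m-h-1}$.*

*Proof.* Put $t=\ell\delta\sqrt n$. Then $1/D\le t\le r_0$ and $r_0^2/t^2\ge\ell/\delta\ge\log(p/\delta)$. Integrating the bound of Lemma 4 gives, for $u\in U$,

$$\mathbb E\,e^{-X_u(\xi)^2/t^2}\le C\ell^7t\sqrt n/p+e^{-r_0^2/t^2}\le C\ell^8\delta n/p.\tag{7}$$

Let $S$ and $u$ be as in the statement, and let $H=H(u)$. Write $X_u(a_j)=z_j+\langle w,a_j|_{H^c}\rangle$, where $z_j$ is a linear function of $(1,a_j|_H)\in\mathbb R^{h+1}$. Choose $S_0\subset S$ of size $h+1$ by applying (V) to these vectors.

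Record $H$, the set $S_0$, a cube containing $w$, and, for each $j\in S_0$, the interval of the grid $(\delta/n)\mathbb Z$ that contains $z_j$. If $\tilde w$ is the center of the cube, then $|z_j+\langle\tilde w,a_j|_{H^c}\rangle|\le\delta n$. So, given $A_{S_0}$, each interval has at most $3n^2$ possible values.

Fix $S$, $S_0$, $H$ and the cube, and condition on $A_{S_0}$. For each possible list of intervals, choose a representative $u'\in U$ with this $H$, this cube and these intervals, if there is one. The choice does not involve the other columns.

If $u$ has the same data, then $|z_j-z_j'|\le\delta$ for all $j\in S$, and $\|w-w'\|_2\le\delta\sqrt n$. Therefore

$$\Bigl(\sum_{j\in S}X_{u'}(a_j)^2\Bigr)^{1/2}\le\delta\sqrt{mn}+\delta\sqrt m+\ell\delta n\le2t\sqrt n.$$

Apply Markov's inequality and (7) to the independent columns in $S\setminus S_0$. The displayed event has conditional probability at most $e^{4n}(C\ell^8\delta n/p)^{m-h-1}$.

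There are at most $(4ep/n)^m\,8^nM(3n^2)^{h+1}$ choices in all. Since $(3np)^{h+1}\le e^n$, the result follows. ∎

If $n^{-1/2}\le\delta\le\ell^{-9}$, the integral hypothesis is void. We may then take all regular vectors and $M\le(3/\delta)^{n-h}$. The bound in Lemma 5 becomes

$$\ell^{18n}\delta^{m-n-1}.\tag{8}$$

Taking $\delta=\ell^{-9}$ and summing over $n/2\le m\le n$ proves Lemma 2. ∎

## Appendix B – Proof of (G1)–(G4) and (G6)

In this appendix and the next, each failure probability is estimated on the event that the properties already treated hold.

**Proof of (G1).** The first $n$ columns are independent except with probability $e^{-cn}$ [9]. Hoeffding's inequality on nets of the two unit spheres gives $\mathbb P(\|A_S\|>\ell\sqrt n)\le C^ne^{-cn\ell^2}$, which suffices for a union bound over $S$. A fixed non-zero vector modulo 3 lies in the kernel with probability at most $2^{-n}$, and there are at most $(2p+1)^{n/\ell^2}$ vectors to consider.

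**Proof of (G2).** A vertex is determined by a signed set of $n$ columns. If the resulting vector violates the tail bound, it satisfies the remaining constraints with conditional probability at most $e^{-(6n\ell/p)(p-n)}\le e^{-3n\ell}$. A union bound over $(2p)^n$ sets proves the tail bound.

It remains to exclude non-trivial vertices with fewer than $h$ non-zero coordinates. Since $Q$ contains the unit ℓ₁ ball, a non-trivial vertex has $\|u\|_1>1$. For any vector with $\|u\|_1>1$, put $\pi_0=\mathbb P(|\langle u,\xi\rangle|=1)$ and $\pi_1=\mathbb P(|\langle u,\xi\rangle|>1)$. We claim that

$$\pi_0\le4R\pi_1+1/p.\tag{9}$$

Split the support of $u$ into $R$ non-empty blocks, or into singletons if it has fewer than $R$ elements. Each block sum $Y_m$ is positive with probability at least $1/4$. So

$$\mathbb P(\langle u,\xi\rangle=1,\ Y_m\le0)\le\mathbb P(\langle u,\xi\rangle-Y_m\ge1)\le4\,\mathbb P(\langle u,\xi\rangle>1).$$

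With $R$ blocks, all block sums are positive with probability at most $2^{-R}$. With singletons, that event gives $\langle u,\xi\rangle=\|u\|_1>1$. By symmetry, (9) follows.

A vertex with support $J$ is determined by $J$ and by $|J|$ of its active columns. For $|J|<h$ there are at most $\exp(Cn/\ell^2)$ such choices. Condition on the chosen columns. Among the others, at least $m=\lceil n/2\rceil$ must satisfy $|\langle u,a_j\rangle|=1$, and none may satisfy $|\langle u,a_j\rangle|>1$.

If $\pi_0\le2/p$, this has probability at most $2^m/m!$. Otherwise (9) gives $\pi_0\le8R\pi_1$. The first $m$ columns with $|\langle u,a_j\rangle|\ge1$ must all give equality, which has probability at most $(\pi_0/(\pi_0+\pi_1))^m\le e^{-cn/\ell}$. A union bound finishes the proof.

**Proof of (G3).** Put $n'=n-h$, $\beta=n^{-0.4}$ and $D_*=2^{\lfloor10^{-4}n\rfloor}$. For $D=1,2,4,\dots,D_*/2$, let $U_D$ be the set of regular vectors with

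$$\int_1^Df_w\le\frac1p<\int_1^{2D}f_w.$$

Let $\delta=\beta/D$. We show that the set of points $w'$ within sup-distance $\delta$ of some $w=w(u)$, $u\in U_D$, has volume at most $C^n\beta^{n'}$. This set lies in $[-2,2]^{n'}$.

Put $\Delta(\theta,w)=\operatorname{dist}(2\theta w,\mathbb Z^{n'})$, so that $f_w(\theta)\le e^{-\Delta(\theta,w)^2}$. Round each $\theta\in[1,2D]$ down to $\theta'\in1+\beta\mathbb Z$. There are at most $2D/\beta$ rounded values, and

$$\Delta(\theta',w')\le\Delta(\theta,w)+6\beta\sqrt n.$$

*First case: $f_w(\theta)\ge e^{-\beta^2n}$ for some $\theta\in[1,2D]$.* Then $\Delta(\theta',w')\le7\beta\sqrt n$. The map $x\mapsto2\theta'x\bmod1$ sends Lebesgue measure on $[-2,2]$ to a measure of density at most 5. So for each $\theta'$ these points $w'$ have volume at most $(C\beta)^{n'}$.

*Second case: there is no such $\theta$.* Then $\Theta=\{\theta\in[1,2D]:f_w(\theta)\ge1/(4Dp)\}$ has measure at least $e^{\beta^2n}/(2p)$. This exceeds $2\cdot3^k$ for $k=\lceil7\log n\rceil$. We can therefore choose $\theta_1,\dots,\theta_k\in\Theta$ successively, so that every non-trivial combination with coefficients $0,\pm1$ has modulus at least 1. After rounding, these moduli are at least $1/2$.

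We have $\Delta(\theta_m,w)^2\le\log(4Dp)$, so $\Delta(\theta_m',w')^2\le2\cdot10^{-4}n$. It follows that

$$\sum_{i}\sum_{m=1}^k\cos(4\pi\theta_m'w_i')\ge kn'/2.\tag{10}$$

The function $\omega(x)=2(\sin(\pi x/8)/(\pi x/8))^2$ is at least 1 on $[-2,2]$, has integral 16, and has Fourier support in $[-1/8,1/8]$. Also $e^{y/2}\le\cosh\frac12+y\sinh\frac12$ for $|y|\le1$. Expanding the product below, we see that only its constant term contributes:

$$\begin{aligned}\int_{-2}^2e^{\frac12\sum_m\cos(4\pi\theta_m'x)}dx&\le\int\omega(x)\prod_m\bigl(\cosh\tfrac12+\sinh\tfrac12\,\cos(4\pi\theta_m'x)\bigr)dx\\&=16\cosh^k\tfrac12\le16e^{k/8}.\end{aligned}$$

By Markov's inequality, (10) defines a set of volume at most $(16e^{-k/8})^{n'}$. There are at most $(2D/\beta)^k\le e^{kn'/16}$ choices of frequencies. The total volume in this case is at most $(16\beta)^{n'}$.

Thus $C^n(\beta/\delta)^{n'}$ grid cubes cover the vectors $w(u)$, $u\in U_D$. By Lemma 5 with $m=n$, the probability that $U_D$ contains a vertex is at most $\ell^{17n}C^n\beta^{n'}/\delta\le n^{-n/5}$.

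After a union bound over $D$, every non-trivial vertex satisfies $\int_1^{D_*}f_w\le1/p$. Lemma 4 with $r=1/D_*$ gives (G3).

**Proof of (G4).** Apply (8) with $(\delta,m)=(\ell^{-19},2n)$ and with $(\delta,m)=(n^{-0.1},\lceil(1+\kappa)n\rceil)$. Both bounds are at most $e^{-n}$. So we may assume, in each case, that $N(u,\delta)$ contains no signed set of size $m$. This gives the first inequality of (G4).

In the second case we have $\delta\sqrt n\,\sigma(u)<1$, since otherwise $N(u,\delta)$ would contain a signed set of size $p\ge2n$. Hence $N(u,\delta)$ is itself a signed set, and the second inequality follows.

**Proof of (G6).** If (G6) fails for $G$, we can successively choose sets $\Gamma_1,\dots,\Gamma_L$ as in its statement, with vertices $u_1,\dots,u_L$, such that the dependency on $\Gamma_t$ involves an index

$$j_t\notin\pm(G\cup\Gamma_1\cup\dots\cup\Gamma_{t-1}).$$

The set $\Gamma_t-j_t$ is a basis, so it determines $u_t$.

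Fix all these indices, and expose the columns in the order $G$, $\Gamma_1-j_1$, $j_1$, $\Gamma_2-j_2$, $j_2$, and so on. When $a_{j_t}$ is exposed, $u_t$ is already known. The event that $u_t$ satisfies the bound in (G3) and $\langle u_t,a_{j_t}\rangle=1$ therefore has conditional probability at most $e^{-c_1n}$. The total probability is at most $(2p)^np^{5L}e^{-c_1nL}\le e^{-n}$. ∎

## Appendix C – Proof of (G5)

If $T(u)$ contains a dependent set, it has at least $n+1$ elements. By padding with zeros, it suffices to exclude a set $\Gamma\subset T(u)$ of size $n+1$ carrying a non-zero dependency $z$ that is constant on $d$ indices.

These are rational linear conditions on $z$. So we may take $z$ to be an integer vector that is non-zero modulo 3. By (G1), the set $U$ of indices where $z$ is prime to 3 has at least $n/\ell^2$ elements.

For each pair $(\Gamma,U)$, fix a partition of $\Gamma$ into $b=\lceil\ell\rceil$ blocks, each of size at most $2n/\ell$ and each containing at least $n/(3\ell^3)$ elements of $U$. Put

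$$\beta=\ell^{-24},\qquad\Lambda=\frac{\beta^2n}{3\ell^3},\qquad M=\lfloor\Lambda/\log3\rfloor.$$

Call a block $E$ *$m$-resonant* if $\operatorname{dist}(\theta z_E,\mathbb Z^E)^2\le\Lambda$ for some $\theta\in3^{-m}\mathbb Z\setminus\mathbb Z$. We need two observations.

*Non-resonant blocks spread the rows.* Let $m\le M$, and suppose that $E$ is not $m$-resonant. Use Fourier inversion modulo $3^m$, the bound $|\cos\pi x|\le e^{-\operatorname{dist}(x,\mathbb Z)^2}$, and the invertibility of 2 modulo $3^m$. They show that a random signed sum of the entries of $z_E$ takes any given residue with probability at most $3^{-m}+e^{-\Lambda}\le2\cdot3^{-m}$. Hence

$$\mathbb P\bigl(A_\Gamma z\equiv0\bmod 3^m\bigm|A_{\Gamma\setminus E}\bigr)\le(2\cdot3^{-m})^n.\tag{11}$$

*Resonant blocks are rare.* If $\theta$ has order $3^r$ modulo 1, the entries in $U$ give $\operatorname{dist}(\theta z_E,\mathbb Z^E)^2\ge9^{-r}n/(3\ell^3)$. Resonance therefore requires $3^{-r}\le\beta$.

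For such a $\theta$, and for $z_E$ uniform modulo $3^m$, the point $\theta z_E$ is uniform on a grid of the torus with mesh at most $\beta$. Since $\Lambda\le\beta^2|E|$, a volume comparison shows that it lies within $\sqrt\Lambda$ of zero with probability at most $(C\beta)^{|E|}$. So the $m$-resonant residues compatible with $U$ form a proportion at most $3^m(C\beta)^{|E|}$ of all residues.

No block is $0$-resonant. Let $m$ be the largest integer in $[0,M]$ for which some block $E$ is not $m$-resonant. Fix $\Gamma$, $U$, $E$ and $m$, and sum (11) over the possible residues of $z$.

- If $m<M$, all blocks are $(m+1)$-resonant. There are at most $3^{(m+1)(n+1+b)}(C\beta)^{n+1}$ residues modulo $3^{m+1}$. Since $3^{M(b+1)}\le e^n$, the sum is at most $(C\beta)^n$.
- If $m=M$, we use the $d$ equal entries. There are at most $2^{n+1}3^{M(n+2-d)}$ residues modulo $3^M$. The sum is at most $C^n3^{-M(d-2)}\le C^ne^{-n\ell/4}\le(C\beta)^n$.

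By (G1) and (G2), the set $\Gamma\setminus E$ is admissible, and admissibility depends only on the columns conditioned on in (11). Given this set, there are at most $(2p+1)^{2n/\ell}\,2^{n+1}(M+1)\le C^n$ choices of $E$, $U$ and $m$.

By Lemma 2 the total probability is at most $\ell^{23n}(C\beta)^n\le e^{-n}$. This completes the proof of Proposition 1. ∎

## Appendix D – Proof of Lemma 3

Let $J$ index the $k=\lfloor\sqrt n\rfloor$ largest entries of $x_0$ in modulus, and let $s$ be their signs. Write $x_0=x_J+v$. Since $x_0$ is generic, we may normalize so that $\|v\|_2=1$.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}A_J)^\perp$, and put $z=\Pi Av$ and $t=n^{1/4}/8$. The following three statements hold outside an event of probability $Cpe^{-c\sqrt n}$.

1. *The vector $d_0=A_J(A_J^tA_J)^{-1}s$ satisfies $|\langle d_0,a_j\rangle|\le1/2$ for $j\notin J$, and $|\langle d_0,Av\rangle|\le1$.*

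   Bernstein's inequality on a net shows that the least singular value of $A_J$ is at least $\sqrt n/2$. So $\|d_0\|_2\le2n^{-1/4}$. Now apply Hoeffding's inequality conditionally on $A_J$.

2. *We have $\|Ax_0\|_\infty\le\|x_J\|_1-\frac k2\|v\|_\infty+t$.*

   By Hoeffding's inequality, $\|Av\|_\infty\le t$, and each row of $A_J$ agrees with $s$ in between $k/4$ and $3k/4$ places. Every entry of $x_0$ in $J$ has modulus at least $\|v\|_\infty$.

3. *We have $\|z\|_2^2\ge n/2$, and $|\langle z,a_j\rangle|\le M:=n\|v\|_\infty+2t\sqrt n$ for $j\notin J$.*

   Bernstein's inequality gives $\|Av\|_2^2\ge3n/4$. By Hoeffding's inequality, each of the $k$ coordinates of $Av$ in an orthonormal basis of $\operatorname{Im}A_J$ has modulus at most $n^{1/4}/2$. This proves the first bound. For the second, write $\langle z,a_j\rangle=v(j)\|\Pi a_j\|_2^2+\langle\Pi(Av-v(j)a_j),a_j\rangle$. The vector $\Pi(Av-v(j)a_j)$ is independent of $a_j$ and has norm at most $2\sqrt n$ by Bernstein's inequality. Hoeffding's inequality bounds the last term by $2t\sqrt n$.

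By statements 1 and 3, the vector $u=d_0+z/(2M)$ belongs to $Q$, and $\langle u,Ax_0\rangle\ge\|x_J\|_1-1+n/(4M)$. With statement 2, this gives

$$\langle u,Ax_0\rangle-\|Ax_0\|_\infty\ge\frac n{4M}+\frac k2\|v\|_\infty-t-1.$$

If $\|v\|_\infty\ge4t/k$, the second term is at least $2t$. Otherwise $M\le7t\sqrt n$, and the first term is at least $\sqrt n/(28t)>2t$. In both cases the right-hand side is positive. ∎
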